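# How Many Outcomes Are Decision-Relevant? A Two-Thirds Law for Simplified Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hudson, Sosis and Petrov give mechanisms that elicit either the simplest partition of outcomes whose decision no refinement can change, or the simplest partition that produces the full information decision. We ask how many cells these partitions have when the principal maximizes expected utility and the best of $m$ actions wins by a margin $\gamma$. The first needs $\Theta(1/\gamma)$ cells in the worst case, already with three actions. If the principal's prior is not badly mismatched with the predictions, the second needs only $O(m^{1/3}\gamma^{-2/3})$ cells. This is tight up to an absolute constant for $4\log_2\log_2(1/\gamma)\le m\le 1/\gamma$. The saving comes from merging outcomes so that the resulting errors cancel, which lets $k$ cells preserve every expected utility to within $O(\sqrt m\,k^{-3/2})$. For unrestricted priors the saving disappears, while with two actions or a continuum of outcomes, two cells always produce the right decision.

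## 1 Introduction

A decision maker who asks an expert to simplify a prediction hopes to have less to read. Hudson, Sosis and Petrov (2026) offer two ways of asking. Their *second opinion mechanism* elicits a simplest partition of outcomes for which no further detail would change the decision. Their *rebuttal mechanism* elicits a simplest partition that leads to the full information decision. Both reports are as short as possible, but that does not say whether they are short.

Their opening example shows how the two can differ. A principal has utilities $(10,9,5,0)$ for four outcomes and values a group of outcomes at its average utility. Keeping an old software system gives probabilities $(0.05,0.65,0.25,0.05)$, and deploying a new one gives $(0.45,0.30,0.05,0.20)$. Keeping is optimal. A report that only separates the last outcome from the rest leads there, by $7.6$ to $6.4$. Splitting off the first outcome as well reverses the decision, by $6.95$ to $6.8$. Two cells are enough to be right, but three are needed to stay right.

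With millions of outcomes, it is less clear what to expect. Grouping outcomes of similar utility gives a report whose length depends only on how close the decision is. We ask whether the elicited reports can always improve on this, and by how much.

### 1.1 Our Contribution

We determine the worst-case length of both reports. It depends on the margin $\gamma$, the number of actions $m$, and a mismatch parameter $L$, the largest factor by which the average prediction for an outcome exceeds its prior.

| Setting | Second opinion | Rebuttal |
|---|---|---|
| $m=2$, $L\le2$ | $\Theta(\gamma^{-1/2})$ | $2$ |
| $4\log_2\log_2(1/\gamma)\le m\le1/\gamma$, $L\le2$ | $\Theta(\gamma^{-1})$ | $\Theta(m^{1/3}\gamma^{-2/3})$ |
| $m\ge3$, $L$ unrestricted | $\Theta(\gamma^{-1})$ | $\Theta(\gamma^{-1})$ |

The middle row is the main result. For second opinions, grouping by utility is optimal in the worst case. For rebuttals it is polynomially wasteful when actions are few, because a report can balance errors in some cells against errors in others. A challenger can undo that balance, and the right of rebuttal is what makes such a report safe to give.

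The upper bound extends, with a factor logarithmic in $1/\gamma$, to every principal who splits probability evenly within cells, as in the example. None of our upper bounds depends on the number of outcomes.

### 1.2 Literature Review

The two kinds of partition and the mechanisms eliciting them are due to Hudson et al. (2026). Their Appendix C introduces the expected utility principal used here and observes that the rebuttal report is weakly simpler. They do not bound the size of either report.

Horvitz and Klein (1993) group states by the span of utility within each group. Our upper bound in Theorem 3.1 is that argument. Song and Luedtke (2015) find small sufficient partitions of scenarios for stochastic programs with simple recourse, where the aggregated data are computed from the true distribution. Our principal fills in each cell from a prior.

The value of an action under a partition has the form of the sender's payoff in Rayo and Segal (2010) and Onuchic and Ray (2021), and identity (1) below is Rayo and Segal's formula for pooling two prospects. These papers maximize one such payoff with no limit on messages. Limits on messages are studied by Aybas and Turkel (2024), Lyu, Suen and Zhang (2023) and Whitmeyer (2026). There, the receiver acts after learning which message was realized.

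The closest quantitative work concerns the covariance lost by conditioning on a $k$-cell partition. Boedihardjo, Strohmer and Vershynin (2021) introduced this problem, and Jain, Sah and Sawhney (2022) obtained the optimal dimension-free rate of $1/\sqrt{\log k}$ in Frobenius norm. Our errors are the covariances lost between one variable, utility, and $m$ likelihood ratios. For fixed $m\ge3$ and bounded ratios, the standard approach of making cells small guarantees a loss of order $1/k$. We improve this to $k^{-3/2}$ and show that no better exponent holds for all $m$. The rounding step uses the method of Beck and Fiala (1981), in the form given by Karp et al. (1987).

## 2 Model

A *problem* consists of a finite set of outcomes $\Omega$, a set $\mathcal A$ of $m\ge2$ actions, a prediction $p_a\in\Delta\Omega$ for each action, a utility $v:\Omega\to[0,1]$, and a prior $q\in\Delta\Omega$ with full support. The principal *splits evenly* if $q$ is uniform.

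Given a partition $\Pi$ and a function $X$ on $\Omega$, let $\bar X(\omega)$ be the $q$-average of $X$ over the cell containing $\omega$. The principal learns the predicted probability of each cell and uses $q$ within cells, so action $a$ is valued at
$$U_a(\Pi)=\sum_\omega p_a(\omega)\,\bar v(\omega).$$
We write $U_a=E_{p_a}[v]$ for the full information value and $\mu=E_q[v]$. Every partition has $E_q[\bar v]=\mu$.

A problem has *margin* $\gamma>0$ if some action $a^*$ satisfies $U_{a^*}\ge U_b+\gamma$ for all $b\ne a^*$. It has *mismatch at most* $L\ge1$ if
$$\frac1m\sum_a p_a(\omega)\le L\,q(\omega)\quad\text{for all }\omega.$$
A principal whose prior is the average of the predictions has $L=1$.

A partition is *sufficient* if $a^*$ uniquely maximizes $U_a(\Pi)$. It is *stable* if all its refinements, itself included, are sufficient. Let $k^+$ and $k^*$ be the least numbers of cells in a sufficient and a stable partition, so that $k^+\le k^*$.

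In the notation of Hudson et al., take the discrete metric on actions, measure simplicity by cardinality, and break ties against $a^*$. Then $k^*$ and $k^+$ are the sizes of the partitions in $\Pi^*$ and $\Pi^{*+}$. By their Theorems 3.2 and 3.3, these are the lengths of the equilibrium reports in the second opinion and rebuttal mechanisms. Our upper bounds hold under any tie-breaking rule. Lower bounds need a convention, since all actions tie under the one-cell partition.

Throughout, $c$ and $C$ denote positive absolute constants that may change between uses. Lower bounds are stated for all $\gamma$ below an absolute constant.

## 3 Results

### 3.1 The Length of a Second Opinion Report

We begin with stable partitions, for which grouping by utility cannot be improved by more than a constant factor.

**Theorem 3.1.** *Every problem with margin $\gamma$ has $k^*\le\lfloor2/\gamma\rfloor+1$. For every $m\ge3$, there is a problem with margin $\gamma$, even splitting and mismatch at most $2$ in which $k^*\ge c/\gamma$ and $k^+=2$.*

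All proofs are in Appendix A. For the lower bound, a challenger splits the report into singletons, except for those pairs whose merging favors one rival action. With three actions, we can arrange that every short report contains many such pairs.

With a single rival, the report can group outcomes so that errors within cells mostly favor $a^*$.

**Theorem 3.2.** *With two actions, margin $\gamma$ and mismatch at most $L$, we have $k^+=2$ and $k^*\le\lfloor\sqrt{L/\gamma}\rfloor+1$. Some such problem with $L=2$ has $k^*\ge c\gamma^{-1/2}$.*

### 3.2 The Length of a Rebuttal Report

A guarantee based on the diameters of cells also applies to every refinement, so it cannot beat Theorem 3.1. A shorter report has to make errors cancel across cells, for all actions at once.

**Theorem 3.3.** *Suppose the mismatch is at most $L$, and let $\Lambda=\log_2(2L)$. For every integer $k\ge1$ there is a partition $\Pi$ with at most $k$ cells such that*
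$$\max_a|U_a(\Pi)-U_a|\le C\sqrt{m\Lambda}\;k^{-3/2}.$$
*Consequently, a problem with margin $\gamma$ has $k^+\le C(m\Lambda)^{1/3}\gamma^{-2/3}$.*

To see where the exponent comes from, suppose $K$ outcomes remain, and arrange them by utility into paths of length $N$. We merge neighbors on a path with probabilities chosen so that their effects telescope. This leaves an expected error of order $1/(KN)$. Turning the probabilities into an actual partition costs about $m\Lambda N/K^2$, since longer paths can contain longer edges. Balancing the two gives $\sqrt{m\Lambda}\,K^{-3/2}$.

A sufficient partition only has to preserve the winner, which asks much less than preserving every value. In the worst case, this extra freedom does not help.

**Theorem 3.4.** *Let $m\ge8$ and $\varepsilon_m=2^{1-m/4}$. There is a problem with $m$ actions, margin $\gamma$ and mismatch at most $2$ in which*
$$k^+\ge c\,\min\{m,1/\gamma\}^{1/3}\,\gamma^{-2/3+\varepsilon_m}.$$
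*In particular, for $m\ge4\log_2\log_2(1/\gamma)$ and mismatch at most $2$, the worst-case value of $k^+$ is $\Theta(\min\{m^{1/3}\gamma^{-2/3},\gamma^{-1}\})$.*

In its simplest form, the construction has about $\sqrt n$ clusters of $\sqrt n$ outcomes. Halving the number of cells within clusters raises the value of one rival by about $n^{-3/2}$. Any merge across clusters raises the value of another by as much. Nesting the clusters lets very few rivals enforce this. Two further rivals stop the report from escaping by shrinking all cell values toward the mean.

### 3.3 The Role of the Prior

The two-thirds law lies between two extremes. A badly mismatched prior can push all errors in the same direction, so that nothing cancels. With a continuum of outcomes, there is no rounding cost.

**Theorem 3.5.** *(a) For every $m\ge3$, some problem with margin $\gamma$ has $k^+\ge c/\gamma$.*

*(b) Suppose instead that $(\Omega,q)$ is an atomless probability space, $v$ is measurable, each $p_a$ has a density with respect to $q$, and the margin is positive. Then some two-cell partition preserves the entire ranking of actions.*

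Even splitting can have mismatch as large as $|\Omega|$, but it never reaches the first extreme.

**Theorem 3.6.** *With even splitting and margin $\gamma$, we have $k^+\le C(m\log(2/\gamma))^{1/3}\gamma^{-2/3}$, whatever the mismatch. Some such problem with four actions has $k^+\ge c\gamma^{-1/2}$.*

If few outcomes have utility far from the mean, Theorem 3.3 applies to those outcomes. If very many do, they can be used like a continuum.

## 4 Extensions

These bounds put a price on stability. Suppose the principal pays a cognitive cost for each cell, and $m\ge3$ and $L\ge2$ are fixed. Adding a rebuttal then lowers the worst-case cost of the equilibrium report by a factor of at least order $\gamma^{-1/3}$. For unrestricted priors, it lowers that cost by at most a constant factor.

Two finer questions remain open. For fixed $m\ge8$ and $L=2$, we place the exponent between $2/3-2^{1-m/4}$ and $2/3$, but we do not know its exact value for any fixed $m\ge3$. For even splitting with fixed $m\ge4$, we place it between $1/2$ and $2/3$. The construction for Theorem 3.4 does not settle this case, because its prior gives two outcomes large weight.

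## Appendix A: Proofs

Let $f(\omega)=(p_a(\omega)/q(\omega))_{a\in\mathcal A}$. For a pair of outcomes $e=(\alpha,\beta)$ with $v(\alpha)\le v(\beta)$, define
$$\Delta_e=v(\beta)-v(\alpha),\qquad h_e=\frac{q(\alpha)q(\beta)}{q(\alpha)+q(\beta)}.$$
The number $h_e$ lies between half of the smaller prior and the smaller prior. Merging the pair raises the value of $\alpha$ by $h_e\Delta_e/q(\alpha)$ and lowers that of $\beta$ by $h_e\Delta_e/q(\beta)$. The vector of action values therefore changes by
$$y_e=h_e\Delta_e\,\big(f(\alpha)-f(\beta)\big).\tag{1}$$
The effects of disjoint merges add.

### Proof of Theorem 3.1

Divide $[0,1]$ into $k$ equal intervals and group outcomes by the interval containing their utility. Every refinement has $|\bar v-v|\le1/k$. The partition is therefore stable when $k>2/\gamma$.

For the lower bound, let $n=\lfloor1/(128\gamma)\rfloor$ and $\Omega=\{1,\dots,n\}\times\{\pm1\}$, with $q$ uniform. Set $v(i,\sigma)=i/n$ and $\phi(i,\sigma)=\sigma\{i\sqrt2\}$, where braces denote the fractional part. The predictions are
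$$p_{a^*}=q\cdot\big(1+\kappa(v-\mu)\big),\qquad p_\pm=q\cdot(1\pm\phi),$$
where $\kappa=\gamma/\operatorname{Var}_q(v)\le1$. Any further actions are copies of $p_+$. All likelihood ratios are at most $2$.

We have $U_\pm=\mu$ and $U_{a^*}=\mu+\gamma$. Every partition satisfies
$$U_{a^*}(\Pi)=\mu+\kappa\operatorname{Var}_q(\bar v)\le\mu+\gamma.$$
Splitting $\Omega$ in two at a utility threshold gives $\bar\phi=0$ and $\operatorname{Var}_q(\bar v)>0$, so $k^+=2$.

Suppose $\Pi$ has at most $n/2$ cells. Pair up the outcomes with $\sigma=1$ within each cell, leaving at most one per cell unpaired. This gives at least $n/4$ disjoint pairs.

If $d\ge1$ is an integer and $l$ is the integer nearest to $d\sqrt2$, then
$$|d\sqrt2-l|=\frac{|2d^2-l^2|}{d\sqrt2+l}\ge\frac1{4d}.$$
By (1), merging a pair whose indices differ by $d$ raises one of $U_+,U_-$ by at least $\frac1{4n}\cdot\frac dn\cdot\frac1{4d}=\frac1{16n^2}$. At least $n/8$ pairs favor the same rival. Keeping those pairs and making all other outcomes singletons refines $\Pi$, and gives that rival a value of at least $\mu+1/(128n)\ge\mu+\gamma$. Hence $k^*>n/2$. ∎

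### Proof of Theorem 3.2

Let $b$ be the rival. Since $U_a=\int_0^1p_a(v>t)\,dt$, some set $E=\{v>t\}$ has $p_{a^*}(E)>p_b(E)$. Under $\{E,E^c\}$, the advantage of $a^*$ is
$$\big(p_{a^*}(E)-p_b(E)\big)\big(E_q[v\mid E]-E_q[v\mid E^c]\big)>0.$$
One cell is never sufficient, so $k^+=2$.

Next let $g=(p_{a^*}-p_b)/q$, so that $|g|\le2L$. Put $X=v+g/(4L)$ and $Y=v-g/(4L)$. Under any partition, the advantage of $a^*$ is
$$E_q[\bar g\bar v]=L\big(E_q[\bar X^2]-E_q[\bar Y^2]\big).$$
Group outcomes by dividing $[-1/2,3/2]$, which contains the range of $X$, into $k$ equal intervals. In every refinement, $X$ has variance at most $k^{-2}$ within each cell. So $E_q[\bar X^2]\ge E_q[X^2]-k^{-2}$, while $E_q[\bar Y^2]\le E_q[Y^2]$. The advantage is at least $\gamma-L/k^2$, which is positive for $k>\sqrt{L/\gamma}$.

For the lower bound, use the previous construction with $n=\lfloor1/(4\sqrt\gamma)\rfloor$, with $\phi(i,\sigma)=\sigma i/n$, and with $p_-$ as the only rival. Each of the at least $n/4$ pairs raises its value by at least $1/(4n^3)$. The total is at least $1/(16n^2)\ge\gamma$, so again $k^*>n/2$. ∎

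### Proof of Theorem 3.3

The first lemma is the rounding theorem of Beck and Fiala (1981) and Karp et al. (1987).

**Lemma A.1.** *Let $b_1,\dots,b_s$ be real vectors with $\|b_i\|_1\le t$, and let $x\in[0,1]^s$. Some $z\in\{0,1\}^s$ satisfies $\|\sum_i(z_i-x_i)b_i\|_\infty\le t$.*

*Proof.* Call $i$ floating if $0<x_i<1$. Call a coordinate active if its absolute values in the floating vectors sum to more than $t$. While floating indices remain, there are fewer active coordinates than floating indices. We can therefore move the floating $x_i$, without changing any active coordinate of $\sum_ix_ib_i$, until one of them reaches $0$ or $1$. Repeat until none is floating. A coordinate does not change while it is active, and changes by at most $t$ afterwards. ∎

The second lemma removes a constant fraction of the outcomes.

**Lemma A.2.** *There is an absolute constant $C_0$ such that, in any problem with mismatch at most $L$ and $K\ge C_0m\Lambda$ outcomes, one can merge at least $K/2048$ disjoint pairs while changing each $U_a$ by at most $C\sqrt{m\Lambda}\,K^{-3/2}$.*

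*Proof.* Let $N$ be the largest power of two not exceeding $\sqrt{K/(m\Lambda)}$. It is enough to achieve error $O\big(1/(KN)+m\Lambda N/K^2\big)$. No implied constant below depends on $C_0$. Write $w(\omega)=\sum_ap_a(\omega)$, so that $\|f(\omega)\|_1=w(\omega)/q(\omega)\le mL$.

*Step 1: choosing pairs.* Sort the outcomes by utility, and pair the first with the second, the third with the fourth, and so on. Discard a pair if $\Delta_e>16/K$, if its total prior exceeds $16/K$, or if its total $w$ exceeds $16m/K$. Each rule discards at most $K/16$ pairs, so at least $K/4$ remain.

Call a remaining pair *cheap* if $\Delta_e\le16/(KN)$ or its smaller prior is at most $16/(mLKN)$. In the first case, (1) gives $|y_{e,a}|\le16\,(p_a(\alpha)+p_a(\beta))/(KN)$. In the second, it gives $|y_{e,a}|\le16\Delta_e/(KN)$. Merging all cheap pairs thus changes each value by at most $32/(KN)$. If there are at least $K/8$ of them, we are done. Otherwise, at least $K/8$ remaining pairs are not cheap, and we use only those.

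*Step 2: forming paths.* Classify these pairs by which end has the smaller prior, breaking ties arbitrarily, and by the integers $i,j\ge0$ such that
$$\min\{q(\alpha),q(\beta)\}\in(\theta/2,\theta],\qquad\Delta_e\in(\rho/2,\rho],\qquad\text{where }\theta=\frac{16}{2^iK},\quad\rho=\frac{16}{2^jK}.$$
Since the pairs are not cheap, $2^i<mLN$ and $2^j<N$. In particular, $i$ takes at most $\Lambda+\log_2K$ values. Set
$$N_j=N/2^j,\qquad W=768\,\Lambda N/K,\qquad W_i=W\max\{1,2^i/L\}.$$
Each $N_j$ is an even integer.

List the pairs of each class in order, and cut the list into runs of $2N_j$ pairs. Discard the incomplete last run, and every run whose utilities span more than $W_i$. The runs of a class span intervals with disjoint interiors, so the class loses at most $2N_j(1+1/W_i)$ pairs. Since $\sum_{i\ge0}\min\{1,L2^{-i}\}\le3\Lambda$, the total loss is at most
$$8N(\Lambda+\log_2K)+24\Lambda N/W.$$
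The second term equals $K/32$, and the first is at most $K/32$ when $C_0$ is large. At least $K/16$ pairs therefore lie in surviving runs.

In each surviving run, keep the first, third, fifth and later odd-numbered pairs. Their outcomes, in order, form a path $\omega_1,\dots,\omega_{2N_j}$ with edges $e_t=(\omega_t,\omega_{t+1})$. Different paths are disjoint. Odd edges are the kept pairs, and each even edge jumps over an omitted pair.

Every vertex has prior above $\theta/2$. Every edge has an end with prior at most $\theta$, because all pairs in the class have their lighter end on the same side. Hence
$$\theta/4<h_e\le\theta,\qquad\rho/2<\Delta_e\le W_i,\tag{2}$$
and odd edges also have $\Delta_e\le\rho$.

*Step 3: fractional merges.* On each path, define
$$\tau_t=\frac{\min\{t,\,2N_j-t\}}{N_j},\qquad x_{e_t}=\tau_t\,\frac{\theta\rho}{8h_{e_t}\Delta_{e_t}}.$$
By (2), $x_{e_t}\in[0,1]$, and $x_{e_t}\ge\tau_t/8$ for odd $t$. The $\tau_t$ with $t$ odd sum to $N_j/2$. So a run of $2N_j$ pairs carries weight at least $N_j/16$, and over all paths
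$$\sum_ex_e\ge K/512.\tag{3}$$

Since $\tau_0=\tau_{2N_j}=0$, summation by parts in (1) gives
$$\sum_tx_{e_t}y_{e_t}=\frac{\theta\rho}8\sum_{t=1}^{2N_j}(\tau_t-\tau_{t-1})f(\omega_t).$$
Here $|\tau_t-\tau_{t-1}|=1/N_j$, $\theta f_a(\omega_t)\le2p_a(\omega_t)$ and $\rho/N_j=16/(KN)$. Coordinate $a$ of this sum therefore has absolute value at most $\frac4{KN}\sum_tp_a(\omega_t)$. Adding over the disjoint paths,
$$\Big\|\sum_ex_ey_e\Big\|_\infty\le\frac4{KN}.\tag{4}$$

*Step 4: rounding.* Every vertex has $w\le16m/K$. So every edge $e=(\alpha,\beta)$ satisfies
$$\|x_ey_e\|_1\le\frac\rho4\big(w(\alpha)+w(\beta)\big)\le\frac{128m}{K^2},$$
$$\|y_e\|_1\le W_i\min\Big\{\frac{32m}K,\;2mL\theta\Big\}=\frac{32mW}K=O\Big(\frac{m\Lambda N}{K^2}\Big).$$
To keep count of the merges, append a coordinate and write $\tilde y_e=(y_e,\,m/K^2)$.

For each path, let $A$ and $B$ be the sums of $x_e\tilde y_e$ over its odd and even edges. Then $\|A-B\|_1=O(mN/K^2)$. Apply Lemma A.1 to the vectors $A-B$, each with weight $1/2$. Retain the odd edges of a path if its weight rounds to $1$, and the even edges otherwise. The retained edges are disjoint. Their sum of $x_e\tilde y_e$ is within $O(mN/K^2)$ of $\frac12\sum_ex_e\tilde y_e$ in each coordinate.

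Apply Lemma A.1 again, to the retained vectors $\tilde y_e$ with weights $x_e$. This gives a set $F$ of disjoint edges with
$$\Big\|\sum_{e\in F}\tilde y_e-\frac12\sum_ex_e\tilde y_e\Big\|_\infty=O\Big(\frac{m\Lambda N}{K^2}\Big).$$
By (4), merging the edges in $F$ has the required error. By (3), the last coordinate gives $|F|\ge K/1024-O(\Lambda N)$. Since $\Lambda N\le K/\sqrt{C_0}$, this is at least $K/2048$ when $C_0$ is large. ∎

We now prove the theorem. If $k<C_0m\Lambda$, grouping by utility gives error at most $1/k\le\sqrt{C_0m\Lambda}\,k^{-3/2}$.

Otherwise, apply Lemma A.2 repeatedly while more than $k$ outcomes remain. After each round, treat each merged pair as one outcome, with summed probabilities and $q$-averaged utility. The mismatch remains at most $L$, and a partition of the new problem has the same values as the corresponding partition of the old one.

The sizes $K$ at which the lemma is applied all exceed $k$, and each is at most $2047/2048$ times the previous one. The errors are thus bounded by a geometric series with sum $O(\sqrt{m\Lambda}\,k^{-3/2})$. Choosing $k$ to make this less than $\gamma/2$ gives the bound on $k^+$. ∎

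### Proof of Theorem 3.4

We first build a small family of distributions, called *tests*, such that any substantial coarsening raises the value of one of them.

**Lemma A.3.** *Let $M$ be a power of two, let $1\le r\le\ell$ be integers, and put $u=\lceil\ell/2^{r-1}\rceil$. There exist an integer $n$ with $M2^{2\ell-u-4}\le n\le M2^{2\ell}$, a function $z:I\to[0,1]$ on $I=\{0,\dots,n-1\}$, and $T\le3M+r$ tests $\nu\in\Delta I$ with the following properties.*

*(i) For every $i$, the sum of $\nu(i)$ over the tests is at most $2T/n$.*

*(ii) Give $I$ the uniform prior and let $\eta=2^{-\ell}/(8n)$. Any partition with $E_\nu[\bar z]<E_\nu[z]+\eta$ for every test has more than $n/2$ cells.*

*Proof.* For $1\le s\le r$, set
$$d_s=\min\{\ell,\;u2^{s-1}+2s+2\},\qquad B_s=2^{\ell-d_s}.$$
Also set $B_0=2^\ell B_1$ and $n=MB_0$. Then $B_r=1$, and $d_1\le u+4$ gives the bounds on $n$.

For $0\le s\le r$, divide $I$ into $MB_s$ equal intervals, called $s$-blocks. The $0$-blocks are singletons, and each $(s+1)$-block consists of $\beta_s=B_s/B_{s+1}$ consecutive $s$-blocks. Define
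$$z(i)=\sum_{s=0}^rg_s\Big\lfloor\frac{iMB_s}n\Big\rfloor,\qquad g_s=\frac{2^{-s-1}}{MB_s}.$$
This function is increasing, takes values in $[0,1]$, and differs by at least $g_s$ between distinct $s$-blocks.

There are two kinds of test.

- For each of the $M$ $r$-blocks, take the uniform distribution on that block.
- For each $0\le s<r$, divide $I$ into $M_s=\max\{1,M2^{-s}\}$ equal intervals $G$. Each $G$ is a union of $r$-blocks and has $|G|\le2^sB_0$. For each $G$, take the *level-$s$ test*
$$\nu(i)=\frac{2\,(\beta_s-t_s(i))}{(\beta_s+1)|G|}\quad\text{for }i\in G,$$
where $t_s(i)\in\{0,\dots,\beta_s-1\}$ is the position of the $s$-block of $i$ within its $(s+1)$-block.

There are $T=M+\sum_sM_s\le3M+r$ tests. Those of the first kind sum to $M/n$ at each point, and those of level $s$ sum to at most $2M_s/n$. This proves (i).

For (ii), we use the identity
$$E_\nu[\bar z]-E_\nu[z]=\sum_{\pi\in\Pi}\frac1{|\pi|}\sum_{\substack{i,j\in\pi\\i<j}}\big(\nu(i)-\nu(j)\big)\big(z(j)-z(i)\big).\tag{5}$$
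We also use that a cell $\pi$ meeting both a block and its complement contains at least $|\pi|-1\ge|\pi|/2$ pairs with exactly one end in the block. Let $\Pi$ satisfy the hypothesis of (ii). We show by downward induction that each cell lies in a single $s$-block, for $s=r,\dots,1$.

Suppose some $r$-block is not a union of cells, and take the uniform test on the lowest such block. No cell joins this block to a lower one, so every term in (5) is nonnegative. A cell that leaves the block contributes at least $g_r/(2B_0)=2^{-r-2}/n\ge\eta$, a contradiction.

Now let $1\le s<r$, and suppose each cell lies in an $(s+1)$-block. If $\beta_s=1$ there is nothing to prove. Otherwise $d_s<\ell$, so $d_{s+1}\le2d_s-2s$ and
$$B_s\beta_s=2^{\ell-2d_s+d_{s+1}}\le2^{\ell-2s}.$$
Within an $(s+1)$-block in its support, a level-$s$ test falls by at least $1/(\beta_s|G|)$ from each $s$-block to the next. So every term in (5) is nonnegative for these tests. A cell meeting two $s$-blocks contributes to one of them at least
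$$\frac{g_s}{2\beta_s|G|}\ge\frac1{4^{s+1}B_s\beta_sn}\ge\frac{2^{-\ell}}{4n}>\eta,$$
a contradiction. This completes the induction.

Finally, suppose $\Pi$ has at most $n/2$ cells. Some $r$-block $G$ then contains at most $|G|/2$ cells. For its level-$0$ test, every pair in a cell $\pi\subseteq G$ has product at least $g_0/(\beta_0|G|)$ in (5). Since $g_0=1/(2n)$ and $\beta_0=2^\ell$, the total is at least
$$\sum_{\pi\subseteq G}\frac{|\pi|-1}2\cdot\frac{g_0}{\beta_0|G|}\ge\frac{g_0}{4\beta_0}=\eta,$$
again a contradiction. ∎

*From tests to actions.* Let $\Omega=\{\mathsf{lo},\mathsf{mid}\}\cup I$, with the following priors and utilities.

| | $\mathsf{lo}$ | $\mathsf{mid}$ | $i\in I$ |
|---|---|---|---|
| $q$ | $1/2$ | $1/4$ | $1/(4n)$ |
| $v$ | $0$ | $1/2$ | $(3+z(i))/4$ |

Then $\mu\in[5/16,3/8]$. Put $\gamma_0=\eta/16$, and introduce the following actions.

- The action $a^*$ has prediction $q$. Its value is $\mu$ under every partition.
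- The action $b$ has prediction $q$ conditioned on $\Omega\setminus\{\mathsf{mid}\}$. Its value is $(4\mu-\bar v(\mathsf{mid}))/3$, which is at most $\mu-1/24$ under full information.
- The action $b'$ is the mixture of $\mathsf{lo}$ and $\mathsf{mid}$ with expected utility $\mu-\gamma_0$. Both weights are at least $1/4$.
- Each test $\nu$ gives an action with prediction $\frac14\nu+t\,\delta_{\mathsf{mid}}+(\frac34-t)\,\delta_{\mathsf{lo}}$. We choose $t$ to make its expected utility $\mu-\gamma_0$. Since $\frac14E_\nu[v]\in[3/16,1/4]$, this gives $t\in[0,3/8]$.

This problem has margin $\gamma_0$. Let $\Pi$ be sufficient. Since $a^*$ beats $b$, we have $\bar v(\mathsf{mid})>\mu$. The cell containing $\mathsf{lo}$ has value at most $\mu$, because every outcome outside it has utility above $\mu$. So $\mathsf{lo}$ and $\mathsf{mid}$ lie in different cells, and neither is valued below its true utility.

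If either shared its cell with an element of $I$, its value would rise by at least $1/(12n)$. The value of $b'$ would then rise by at least $1/(48n)>\gamma_0$, so $b'$ would beat $a^*$. Both are therefore singletons.

It follows that the value of the action for test $\nu$ changes by exactly $(E_\nu[\bar z]-E_\nu[z])/16$. This must be less than $\gamma_0=\eta/16$ for every test. By Lemma A.3, $\Pi$ has more than $n/2$ cells.

Provided $T+3\le m$, add copies of $b$ until there are $m$ actions. Likelihood ratios are at most $4$ on $\mathsf{lo}$ and $\mathsf{mid}$. On $I$, they average at most $2$ over the test actions by (i), and are at most $4/3$ for the others.

Now replace every $p_a$ by $\frac23q+\frac13p_a$. This brings the mismatch to at most $2$. It divides all differences between action values by $3$, under every partition, so the sufficient partitions are unchanged. The margin becomes $\gamma_0/3\ge1/(384M8^\ell)$.

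*Choosing the parameters.* Let $M$ be the largest power of two not exceeding $\min\{m/8,\,1/(3072\gamma)\}$. Let $\ell\ge1$ be the largest integer with $384M8^\ell\gamma\le1$, and let $r=\min\{\ell,\lfloor m/4\rfloor\}$. The problem then has margin $\gamma$, and $T+3\le3m/8+m/4+3\le m$.

Maximality of $\ell$ gives $M4^\ell\ge cM^{1/3}\gamma^{-2/3}$. Also $u\le1+\ell2^{2-m/4}$ and $2^\ell\le\gamma^{-1/3}$, so $2^u\le2\gamma^{-\varepsilon_m}$. Therefore
$$k^+>n/2\ge c\,\min\{m,1/\gamma\}^{1/3}\gamma^{-2/3+\varepsilon_m}.$$
If $m\ge4\log_2\log_2(1/\gamma)$, then $\gamma^{\varepsilon_m}\ge1/4$. Theorems 3.1 and 3.3 give the matching upper bound. ∎

### Proof of Theorem 3.5

(a) Let $n=\lfloor1/(32\gamma)\rfloor$ and $\Omega=\{\mathsf{lo},0,1,\dots,n\}$, with $v(\mathsf{lo})=0$ and $v(i)=1/2+i/(2n)$. Let $q$ decrease so quickly with utility that every set has value within $1/(32n)$ of its lowest utility. With $\nu$ uniform on $\{1,\dots,n\}$, set
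$$p_{a^*}=\tfrac14\nu+\tfrac14\delta_0+\tfrac12\delta_{\mathsf{lo}},\qquad p_b=\tfrac14\nu+\tfrac34\delta_{\mathsf{lo}}.$$
Let $b'$ be the mixture of $\mathsf{lo}$ and $0$ with expected utility $U_{a^*}-\gamma$. Any further actions are copies of $b$.

A sufficient partition separates $\mathsf{lo}$ from $0$, since otherwise $b$ ties with $a^*$. Hence $U_{b'}(\Pi)\ge U_{a^*}-\gamma$. If there are at most $n/2$ cells, then at least $n/2$ of the outcomes $1,\dots,n$ exceed the lowest utility in their cell by at least $1/(2n)$. This gives
$$U_{a^*}(\Pi)\le U_{a^*}-\frac1{16n}+\frac1{32n}\le U_{a^*}-\gamma,$$
a contradiction.

(b) We use Lyapunov's theorem in the form of Dvoretzky, Wald and Wolfowitz (1951). For finitely many atomless finite measures $\lambda_i$ and a measurable $\psi:\Omega\to[0,1]$, some measurable set $E$ has $\lambda_i(E)=\int\psi\,d\lambda_i$ for all $i$.

Apply this with $\psi=v$ to the measures $q$, $v\,dq$ and all $p_a$. Then $p_a(E)=U_a$, and
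$$E_q[v\mid E]-E_q[v\mid E^c]=\frac{\operatorname{Var}_q(v)}{\mu(1-\mu)}.$$
A positive margin implies that $v$ is not almost surely constant, so this difference is positive. Under $\{E,E^c\}$, the values of all actions are the same strictly increasing affine function of their true values. ∎

### Proof of Theorem 3.6

*Upper bound.* By Theorem 3.1, we may assume $m\le1/\gamma$. Put $\epsilon=\gamma/100$, $n=|\Omega|$, $u=v-\mu$ and $Q=\sum_\omega u(\omega)^2\le n$.

Any set $H$ of at most $\epsilon^{-22}$ outcomes has a partition into $k\le C(m\log(2/\gamma))^{1/3}\gamma^{-2/3}$ cells with
$$\Big|\sum_{\omega\in H}p_a(\omega)\big(\bar u(\omega)-u(\omega)\big)\Big|\le\epsilon\quad\text{for all }a.\tag{6}$$
To see this, condition the prior and predictions on $H$, omitting actions with $p_a(H)=0$. The resulting mismatch is at most $|H|$, and Theorem 3.3 applies.

If $Q\le\epsilon^{-20}$, apply (6) to $H=\{|u|>\epsilon\}$ and put all other outcomes in one cell. Each value changes by at most $3\epsilon<\gamma/2$, so this partition is sufficient.

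If $Q>\epsilon^{-20}$, apply (6) to $H=\{\omega:\max_ap_a(\omega)>\epsilon^4\}$, which has at most $\epsilon^{-5}$ elements. Let $t_1,\dots,t_k$ be the means of $u$ on its cells, where $k\le\epsilon^{-5}$.

Create $2k+2$ boxes, each with a label $t_j$ and a weight $\alpha_j$. The labels are $\pm t_1,\dots,\pm t_k$, with weight $\epsilon^6$ each, and $\pm1$, with weight $1/2-k\epsilon^6$ each. Then
$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_jt_j=0,\qquad\tau:=\sum_j\alpha_jt_j^2\in[1-2\epsilon,1].$$
Put each cell of $H$ in its own box, labeled by its mean. Put each $\omega\notin H$ independently in box $j$ with probability $\alpha_j(1+t_ju(\omega))$. The boxes form the partition $\Pi$.

The sum of $u$ over box $j$ has expectation within $3|H|$ of $\alpha_jt_jQ$, and variance at most $Q$. The size of the box has expectation within $3|H|$ of $\alpha_jn$, and variance at most $n$. We have $3|H|\le\epsilon^7Q/2$, and there are at most $4\epsilon^{-5}$ boxes. By Chebyshev's inequality, except with probability at most $32\epsilon^{-19}/Q<32\epsilon$, every sum is within $\epsilon^7Q$ of $\alpha_jt_jQ$ and every size is within $\epsilon^7n$ of $\alpha_jn$. Since $\alpha_j\ge\epsilon^6$, it follows that $(n/Q)\bar u$ is within $3\epsilon$ of the label on every box.

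Write $t(\omega)$ for the label of the box containing $\omega$. The sum $\sum_{\omega\notin H}p_a(\omega)t(\omega)$ has expectation $\tau\sum_{\omega\notin H}p_a(\omega)u(\omega)$ and variance at most $\epsilon^4$. Except with probability at most $m\epsilon^2\le\epsilon$, it is within $\epsilon$ of its expectation for every $a$.

Since $33\epsilon<1$, some assignment satisfies all these bounds. Together with (6), they give
$$\Big|\frac nQ\big(U_a(\Pi)-\mu\big)-(U_a-\mu)\Big|\le7\epsilon<\gamma/2\quad\text{for all }a.$$
So $\Pi$ is sufficient and has $2k+2$ cells.

*Lower bound.* For $n\ge2$, let the outcomes be the $K=2n+3$ integers in $\{-n,\dots,n\}\cup\{3n,-3n-1\}$. Let $u(\omega)=\omega$ and $v=(u+3n+1)/(6n+1)$. Every partition has $E_q[\bar u]=-1/K$. Define
$$F_1=\bar u(0)-E_q[\bar u],\qquad F_2=\bar u(3n)-E_q[\bar u]-(2n+1)KF_1,$$
$$F_3=\operatorname{Cov}_q(u,\bar u)-\kappa\big(\bar u(3n)-E_q[\bar u]\big),\qquad\text{where }\kappa=\frac{\operatorname{Var}_q(u)-1/4}{3n+1/K}.$$
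Each $F_j$ is the integral of $\bar u$ against a fixed signed measure of total mass zero. These measures have $\ell_1$ norms $O(1)$, $O(n^2)$ and $O(n)$. Under full information, the three values are $1/K$, $n-1+1/K$ and $1/4$.

Rescale the measures by positive factors to have $\ell_1$ norm $2/3$, and call them $\lambda_1,\lambda_2,\lambda_3$. Let $p_{a^*}$ be the sum of their positive parts, and give rival $j$ the prediction $p_{a^*}-\lambda_j$. These are probability distributions, and the margin is at least $c/n^2$. A partition is sufficient exactly when all three $F_j$ are positive.

A cell with a negative integer sum has mean at most $-1/K$. So $F_1>0$ forces $\bar u(0)\ge0$, and hence $F_1\ge1/K$. Then $F_2>0$ forces $\bar u(3n)>2n$, so the outcome $3n$ is a singleton. Given this, $F_3>0$ says
$$\frac14>\operatorname{Var}_q(u)-\operatorname{Var}_q(\bar u)=\frac1K\sum_{\pi\in\Pi}\frac1{|\pi|}\sum_{\substack{i,j\in\pi\\i<j}}(j-i)^2\ge\frac{K-|\Pi|}{2K}.$$
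Thus $|\Pi|>K/2$. Taking $n$ to be a small constant multiple of $\gamma^{-1/2}$ completes the proof. ∎
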